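# Sharp Radius of Convergence and Attracting Cycles of the Fast Band Restricted Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast band restricted thresholding (FBRT) algorithm recovers a rank-$r$ matrix by alternating a tangent-space gradient step with a shrinkage of singular values. We study its radius of convergence in the noise-free case, in the worst case over operators with restricted isometry constant $\delta_{2r}\le\delta$. Let $\sigma$ be the smallest nonzero singular value of the target. The radius is positive for every $\delta<1$. The best radius valid for all thresholding functions with band parameter $c$ is $(2+o(1))\sigma/(c\delta\sqrt r)$ as $\delta\to0$ and $c\delta\sqrt r\to\infty$. For targets with singular values in a fixed interval, we also find the asymptotically exact radius of soft, Atan and $\ell_p$ thresholding. For these functions and targets, any fixed $\delta>0$ and large $r$, an open set of operators has an attracting cycle whose distance from the target tends to zero as $r$ grows. If the singular values are sufficiently spread, the cycle can capture the algorithm's own initialization while hard thresholding recovers the target.

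## 1. Introduction

A matrix $\bar X$ of rank $r$ is to be recovered from measurements $b=\mathcal A(\bar X)$ by solving

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{1}$$

Zhao, Peng, Sun and Cui [1] proposed the FBRT algorithm for this problem. It takes a gradient step in the tangent space of the rank-$r$ manifold. It then thresholds the singular values at the level $\tau$ of the $(r+1)$-th one, shrinking each retained value by at most $c\tau$. With $\sigma=\sigma_r(\bar X)$, their analysis rests on the estimate [1, (A.26)]

$$\|X_{k+1}-\bar X\|_F\le\sqrt{4+2c^2r}\left(\delta_{2r}+\delta_{3r}+\frac{\|X_k-\bar X\|_F}{\sigma}\right)\|X_k-\bar X\|_F. \tag{2}$$

This certifies convergence within distance $\sigma\big((4+2c^2r)^{-1/2}-\delta_{2r}-\delta_{3r}\big)$ of $\bar X$. Three questions remain.

(I) Does local convergence require an isometry constant of order $1/(c\sqrt r)$?

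(II) Must the radius of convergence shrink with $r$, and is $c$ the quantity that governs it?

(III) Can shrinkage cause failure on an open set of problems that hard thresholding solves?

Two earlier papers are closest to these questions. Wei et al. [2] analyzed tangent-space hard thresholding under restricted isometry, and we use their geometric estimates. Their local radius does not depend on $r$, but their method has no shrinkage. Wang et al. [3] studied the same band condition and choice of threshold for sparse vectors, without a tangent projection. The factor $\sqrt{4+2c^2r}$ already appears in their sufficient conditions.

Liu and Barber [4] compared thresholding functions by a worst-case criterion, also without projection. Designed counterexamples give sharp results on spurious critical points [5–7], and we follow that practice of treating the operator as the unknown. Critical points cannot explain the effect of shrinkage here, however, because the rank-$r$ fixed points of FBRT do not depend on the thresholding function (Remark 1). The failure of tangent-space methods in [8] involves a loss of rank, which does not occur in our examples. Recent guarantees for Riemannian methods [9, 10] concern random measurements. We know of no earlier upper bound on the radius of FBRT that reflects its shrinkage.

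We answer the three questions for noise-free measurements. Theorem 1 gives local convergence for every $\delta_{2r}<1$. Theorem 2 shows that the radius does shrink, at a rate set by the bias on large singular values rather than by $c$. It gives the exact constant as $\delta\to0$ and $\delta\sqrt r\to\infty$. Theorem 3 constructs attracting cycles at large rank and answers (III) positively.

Section 2 collects notation and known facts. Section 3 recalls the algorithm and defines the bias order. Section 4 states the theorems, Section 5 evaluates them for standard thresholding functions, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notations

Matrices are real or complex, of size $n_1\times n_2$, with $r<\min\{n_1,n_2\}$ and $\langle A,B\rangle=\operatorname{tr}(A^*B)$. We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$ for the norm of a linear map with respect to $\|\cdot\|_F$. The target is $\bar X=\sum_{i\le r}\sigma_i\bar u_i\bar v_i^*$, with $\sigma=\sigma_r>0$.

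A best rank-$r$ approximation of $W$ is denoted $[W]_r$. If $Y$ has rank $r$ and singular vectors $U,V$, the orthogonal projection onto its tangent space $T_Y$ is

$$P_YZ=Z-(I-UU^*)Z(I-VV^*).$$

We put $\bar P=P_{\bar X}$, $\mathcal D=I-\mathcal A^*\mathcal A$ and $\mathcal T=\bar P\mathcal D\bar P$.

### 2.2. Some Useful Results

**Definition 1** (see [11]). The restricted isometry constant $\delta_s$ is the least number such that $|\langle Z,\mathcal DZ\rangle|\le\delta_s\|Z\|_F^2$ whenever $\operatorname{rank}Z\le s$.

Suppose $\delta_{2r}\le\delta$. The compression of $\mathcal D$ to any linear space of matrices of rank at most $2r$ has norm at most $\delta$. This applies to $T_{\bar X}$ and to the span of two matrices of rank at most $r$. Splitting a matrix of rank at most $4r$ into four orthogonal pieces of rank at most $r$, we get

$$\|\mathcal T\|\le\delta,\qquad |\langle Z,\mathcal DZ'\rangle|\le4\delta\|Z\|_F\|Z'\|_F\quad(\operatorname{rank}Z,\operatorname{rank}Z'\le4r). \tag{3}$$

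Conversely, every self-adjoint $\mathcal D$ with $\|\mathcal D\|\le\delta<1$ comes from $\mathcal A=(I-\mathcal D)^{1/2}$. This operator has $\delta_s\le\delta$ for all $s$.

We also use a theorem of Andersson, Carlsson and Perfekt [12, Theorem 1.1]. If $f:[0,\infty)\to\mathbb R$ is $L$-Lipschitz, $f(0)=0$, and $f(W)=\sum_if(\sigma_i(W))u_iv_i^*$, then

$$\|f(W)-f(W')\|_F\le L\|W-W'\|_F. \tag{4}$$

The rectangular case follows from the square case by padding with zeros.

## 3. The FBRT Algorithm and Its Bias

**Definition 2** (see [1]). A family $h_\tau$ of nondecreasing functions is a band restricted thresholding (BRT) function with band parameter $c\in[0,1]$ if $h_\tau(u)=0$ for $u\le\tau$ and $u-c\tau\le h_\tau(u)\le u$ for $u>\tau$. In particular, $h_0(u)=u$.

The extreme case, $h_\tau(u)=u-c\tau$ for $u>\tau$, is called *$c$-soft thresholding*. Starting from a rank-$r$ matrix $X_0$, FBRT iterates

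$$\begin{aligned}W_{k+1}&=X_k+P_{X_k}\mathcal A^*(b-\mathcal A(X_k))=P_{X_k}\big(\bar X+\mathcal D(X_k-\bar X)\big),\\ X_{k+1}&=h_{\tau_{k+1}}(W_{k+1}),\qquad\tau_{k+1}=\sigma_{r+1}(W_{k+1}).\end{aligned} \tag{5}$$

The *spectral initialization* used in [1] applies the same thresholding to $W_0=\mathcal A^*(b)$.

**Definition 3.** The *radius of convergence* $R_h(\bar X,\delta)$ is the supremum of the numbers $\rho$ with the following property. For every $\mathcal A$ with $\delta_{2r}\le\delta$ and every rank-$r$ matrix $X_0$ with $\|X_0-\bar X\|_F\le\rho$, the iterates (5) have rank $r$ and converge to $\bar X$.

**Definition 4.** A BRT function has *bias order* $q\ge1$ if there is a smooth positive function $g$ on a neighborhood of $\{0\}\times(0,\infty)$ such that

$$u-h_\tau(u)=\tau^qg(\tau^q,u)$$

whenever $(\tau^q,u)$ lies in that neighborhood. We then put

$$\gamma(u)=g(0,u),\qquad G=\sum_{i\le r}\gamma(\sigma_i)\bar u_i\bar v_i^*,\qquad\Gamma=\|G\|_F.$$

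**Remark 1.** At a rank-$r$ fixed point $X$ of (5), the matrix $W-[W]_r$ lies both in $T_X$ and in its orthogonal complement. Hence $\tau=0$ and $W=X$. All BRT functions therefore have the same rank-$r$ fixed points.

## 4. Analysis of the Radius of Convergence

**Theorem 1.** *For every BRT function with band parameter $c$, every $\bar X$ and every $\delta\in[0,1)$,*

$$R_h(\bar X,\delta)\ge\frac{2(1-\delta)\,\sigma}{(1+\delta)^2c\delta\sqrt r+400}, \tag{6}$$

*and the error decays geometrically from every starting point within this distance. If $h_\tau(u)=u$ for $u>a\tau$, then also*

$$R_h(\bar X,\delta)\ge\sigma\min\left\{\frac{1-\delta}{53},\frac1{1+a}\right\}. \tag{7}$$

The constants 400 and 53 are not optimized. Compared with (2), the rank enters through $c\delta\sqrt r$ instead of $c\sqrt r$, and $\delta$ need not be small. The next theorem shows that the leading constant 2 in (6) is optimal.

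**Theorem 2.** *Let $h$ have bias order $q$, and let $\sigma_1,\dots,\sigma_r$ lie in a compact interval $J\subset(0,\infty)$. Define*

$$\rho_*=\left(\frac{(2\sigma)^q}{\delta\,\Gamma}\right)^{1/(2q-1)}. \tag{8}$$

*(i) For each $\varepsilon>0$ there is $K=K(h,J,\varepsilon)$ such that*

$$(1-\varepsilon)\rho_*\le R_h(\bar X,\delta)\le(1+\varepsilon)\rho_*$$

*whenever $\delta\le1/K$ and $\delta\sqrt r\ge K$.*

*(ii) For all $r$ and all $0<\delta\le1/2$, up to factors depending only on $h$ and $J$,*

$$R_h(\bar X,\delta)\asymp\min\{1,(\delta\sqrt r)^{-1/(2q-1)}\}.$$

*(iii) For $c$-soft thresholding, $\rho_*=2\sigma/(c\delta\sqrt r)$ and no interval $J$ is needed. The bounds in (i) hold for every $\bar X$ when $\delta\le1/K$ and $c\delta\sqrt r\ge K$, with $K$ depending only on $\varepsilon$.*

**Remark 2.** Formula (8) has the following informal explanation. A step of length $y$ that rotates the singular subspaces creates a threshold of up to $y^2/(2\sigma)$. Shrinking all $r$ singular values then causes an error $\Gamma(y^2/2\sigma)^q$. The operator can convert a fraction $\delta$ of this error into a new rotation. In units of $\rho_*$, the rotation obeys

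$$y_{k+1}=|y_k-y_{k-1}|^{2q}.$$

Solutions starting in $[0,1)^2$ tend to zero, while $1,0,1,1,0,1,\dots$ is periodic.

This periodic solution is unstable, so one might hope that failure is confined to exceptional starting points or operators. The next theorem rules this out.

**Theorem 3.** *Let $h$ have bias order $q$, let $J\subset(0,\infty)$ be a compact interval, and let $\delta,\alpha\in(0,1)$. There are $r_0$ and $K$, depending only on these data, with the following property. Suppose $r\ge r_0$, $n_1,n_2\ge r+4$ and $\sigma_1,\dots,\sigma_r\in J$. Then there is a nonempty open set of operators $\mathcal A$, with $n_1n_2$ measurements and $\|I-\mathcal A^*\mathcal A\|<\delta$, for which the following hold.*

*(i) FBRT has an attracting cycle of period four. Its points have rank $r$, and their distances from $\bar X$ lie between $K^{-1}r^{-1/(4q-2)}$ and $Kr^{-1/(4q-2)}$.*

*(ii) If the sine of the angle between $\bar X$ and $G$ is at least $\alpha$, then FBRT with spectral initialization converges to this cycle. On the same data, FBRT with hard thresholding and spectral initialization converges to $\bar X$.*

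For fixed $\delta\le1/2$, the distance in (i) has the same order in $r$ as the radius in Theorem 2. Discarding null sets of starting points and operators therefore does not improve that order.

For soft thresholding, the sine in (ii) is the standard deviation of the $\sigma_i$ divided by their root mean square. A target with half its singular values equal to 1 and half equal to 2 qualifies with $\alpha=0.3$. For this target, the initialization constructed in the proof has relative error $O(1/r)$, and the algorithm still fails to converge.

**Remark 3.** Our examples bound $\|\mathcal D\|$ itself, so Theorem 2 is unchanged if $\delta_{2r}$ is replaced by $\delta_{3r}$ or any higher-order constant.

The nonconvergent orbits also occur in underdetermined problems. Let $\Pi$ retain the leading $(r+4)\times(r+4)$ block of a large matrix, and let $\mathcal A_0$ be one of our operators on that block. Put $\mathcal A(Z)=(\mathcal A_0(\Pi Z),\mathcal B(Z-\Pi Z))$, where $\delta_{4r}(\mathcal B)\le\delta$. Then $\delta_{2r}(\mathcal A)\le\delta$, and orbits in the block are unchanged. A Gaussian $\mathcal B$ needs only $O_\delta(r(n_1+n_2))$ measurements [13].

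## 5. Examples

The Atan function of [1] is $h_\tau(u)=u-\tau+\frac{2\tau}{\pi}\arctan(u-\tau)$ for $u>\tau$. Like soft thresholding, it has bias order 1.

For $0<p<1$, the $\ell_p$ thresholding function minimizes $\frac12(x-u)^2+\lambda x^p$ over $x\ge0$. At its threshold $\tau$ it jumps to $\frac{2-2p}{2-p}\tau$. For $u>\tau$, stationarity gives

$$u-h_\tau(u)=\frac{p}{2-p}\left(\frac{2-2p}{2-p}\right)^{1-p}\tau^{2-p}\,h_\tau(u)^{p-1}.$$

By the implicit function theorem, its bias order is $2-p$.

**Table 1.** Radius for $\sigma_1=\dots=\sigma_r=1$, as $\delta\to0$ and $N=\delta\sqrt r\to\infty$. The first four radii are exact up to a factor $1+o(1)$. The last row follows from (7).

| Function | $q$ | $\gamma(u)$ | Radius |
|---|---|---|---|
| Soft | $1$ | $1$ | $2/N$ |
| Atan | $1$ | $1-\frac2\pi\arctan u$ | $4/N$ |
| $\ell_{2/3}$ | $4/3$ | $2^{-4/3}u^{-1/3}$ | $2^{8/5}N^{-3/5}$ |
| Half | $3/2$ | $\sqrt{2/(27u)}$ | $(6\sqrt3/N)^{1/2}$ |
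| Hard, firm, SCAD | none | $0$ | bounded away from $0$ |

The band parameter does not rank these functions correctly. Soft and SCAD thresholding both have $c=1$, yet they lie at opposite ends of the table. Half thresholding has $c=1/3$ and a smaller radius than SCAD.

## 6. Conclusions

The rank factor in (2) can be removed from the isometry condition for local convergence. For biased thresholding functions it cannot be removed from the radius, even after null sets are excluded.

These are worst-case results for the noise-free, unit-step iteration (5). They do not predict failure for Gaussian measurements or random entry sampling. We have not determined the exact constant at fixed $\delta$, nor the best dependence on $\delta$ in Theorem 3.

## Appendix

### Proofs of Theorems 1–3

By unitary invariance, take $\bar X$ diagonal, with leading block $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Normalize $\sigma=1$ by dividing all matrices by $\sigma$ and replacing $h_\tau(u)$ with $h_{\sigma\tau}(\sigma u)/\sigma$. This preserves $c$ and $q$, and it divides $R_h$ and $\rho_*$ by $\sigma$. Bounds on the rescaled $g$ are uniform for $\sigma\in J$. In particular, $\Gamma\asymp\sqrt r$.

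Part (a) of the first lemma is from [2].

**Lemma A.1.** *Let $Y$ have rank $r$, let $a=\|Y-\bar X\|_F$, and let $\delta_{2r}\le\delta$.*

*(a) $\|(I-P_Y)\bar X\|_F\le a^2$ and $\|P_Y-\bar P\|\le2a$.*

*(b) $\|P_Y\mathcal DP_Y-\mathcal T\|\le16\delta a$.*

*(c) If $w=\|W-\bar X\|_F\le1/4$, then $\|[W]_r-\bar X-\bar P(W-\bar X)\|_F\le8w^2$.*

*(d) If $W\in T_Y$, $v=\|W-Y\|_F$ and $a+v<1$, then $\sigma_{r+1}(W)\le v^2/(2(1-a-v))$.*

*Proof.* (a) We have

$$(I-P_Y)\bar X=(I-UU^*)(\bar X-Y)\bar X^\dagger(\bar X-Y)(I-VV^*).$$

The column projectors of $Y$ and $\bar X$ differ in spectral norm by $\|(I-UU^*)(\bar X-Y)\bar X^\dagger\|_2\le a$. The same bound holds for the row projectors.

(b) Apply (3) and (a) to $(P_Y-\bar P)\mathcal DP_Y+\bar P\mathcal D(P_Y-\bar P)$.

(c) For $Y=[W]_r$ we have $a\le2w$ and $Y=P_YW$. The matrix to be bounded equals $(P_Y-\bar P)(W-\bar X)-(I-P_Y)\bar X$, so (a) applies.

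(d) In the singular bases of $Y$, write $W=\begin{pmatrix}A&B\\C&0\end{pmatrix}$. Then $\sigma_{\min}(A)\ge1-a-v$ and $\|B\|_F^2+\|C\|_F^2\le v^2$. Replacing the zero block by $CA^{-1}B$ gives a matrix of rank $r$. Hence $\sigma_{r+1}(W)\le\|CA^{-1}B\|_2$. ∎

Put $\tau(W)=\sigma_{r+1}(W)$ and $S(W)=[W]_r-h_{\tau(W)}(W)$. We need the condition

$$\|S(W)-S(W')\|_F\le\Lambda\max\{\tau(W),\tau(W')\}^q\quad\text{if }\|W-\bar X\|_F,\|W'-\bar X\|_F\le\rho. \tag{A.1}$$

Having a maximum here, rather than a sum, is what yields the sharp constant.

**Lemma A.2.** *(a) For any BRT function and $\rho\le1/4$, condition (A.1) holds with $q=1$ and $\Lambda=c(\sqrt r+4\rho)$.*

*(b) For bias order $q$ and $\rho\le1/C$, it holds with $\Lambda=(1+C\rho)\Gamma$, where $C=C(h,J)$.*

*Proof.* (a) Let $U,V$ be the leading $r$ singular vectors of $W$. Then $S(W)=\Omega N$, with $\Omega=UV^*$ and $0\preceq N\preceq c\tau(W)I$. Define $\Omega',N'$ likewise, and let $\bar\tau$ be the larger threshold. Positivity gives $\|N-N'\|_2\le c\bar\tau$.

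Apply (4) to a 2-Lipschitz function equal to 0 on $[0,1/4]$ and to 1 on $[3/4,\infty)$. This gives $\|\Omega-\Omega'\|_F\le4\rho$. The claim follows from $\|\Omega\|_F=\sqrt r$ and

$$S(W)-S(W')=\Omega(N-N')+(\Omega-\Omega')N'.$$

(b) Put $\mathcal G(t,W)=\sum_{i\le r}g(t,\sigma_i(W))u_iv_i^*$. Then $S(W)=\tau^q\mathcal G(\tau^q,W)$ and $\mathcal G(0,\bar X)=G$. Apply (4) to $g(t,\cdot)$ times a smooth cutoff that equals 1 on $[3/4,\sigma_1+1/4]$ and vanishes outside $[1/2,\sigma_1+1]$. Together with the mean value theorem in $t$, this gives, near $(0,\bar X)$,

$$\|\mathcal G(t,W)-\mathcal G(t',W')\|_F\le C\big(\sqrt r\,|t-t'|+\|W-W'\|_F\big). \tag{A.2}$$

Since $\tau\le\rho$, we obtain $\|S(W)-\tau^qG\|_F\le C\rho\Gamma\tau^q$. Finally, $|\tau^q-\tau'^q|\le\bar\tau^q$. ∎

**Lemma A.3.** *Suppose that $\delta_{2r}\le\delta$, that (A.1) holds, and that*

$$\beta:=\delta\Lambda\left(\tfrac12(1+\delta+53\rho)^2\rho^2\right)^q<(1-\delta-53\rho)\rho. \tag{A.3}$$

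*Then, from every rank-$r$ matrix within distance $\rho$ of $\bar X$, the iterates have rank $r$ and converge geometrically to $\bar X$.*

*Proof.* Condition (A.3) forces $\rho<1/53$. Choose $\theta<1$ so close to 1 that $\mu=\theta-\delta-53\rho$ is positive and $\beta\theta^{-2q-1}\le\mu\rho$. Put

$$\rho_k=\theta^k\rho,\qquad W_0=X_0,\qquad Y_k=[W_k]_r,\qquad E_k=Y_k-\bar X,\qquad S_k=S(W_k).$$

We prove by induction that

$$\|W_k-\bar X\|_F\le\rho_k,\qquad\|E_k\|_F\le\rho_k,\qquad\delta\Lambda\tau_k^q\le\mu\rho_k. \tag{A.4}$$

This holds at $k=0$, since $\tau_0=0$. Assume it holds up to $k$.

Because $h_\tau(u)\ge u-\tau$, the matrix $X_k=Y_k-S_k$ has rank $r$ and the same tangent projection $P_k$ as $Y_k$. Taking $W'=\bar X$ in (A.1) gives

$$\delta\|E_k-S_k\|_F\le(\delta+\mu)\rho_k\le\rho_k.$$

By (5),

$$W_{k+1}-\bar X=P_k\mathcal DP_k(E_k-S_k)-(I+P_k\mathcal D)(I-P_k)\bar X.$$

Lemma A.1(a), (b) and (3) therefore give

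$$\|W_{k+1}-\bar X-\mathcal T(E_k-S_k)\|_F\le21\rho_k^2. \tag{A.5}$$

In particular $\|W_{k+1}-\bar X\|_F\le2\rho_k$, so Lemma A.1(c) yields

$$\|E_{k+1}-\mathcal T(E_k-S_k)\|_F\le53\rho_k^2. \tag{A.6}$$

As $\delta+\mu+53\rho=\theta$, the first two bounds in (A.4) hold at $k+1$.

For $k\ge1$, combine (A.5) with (A.6) at $k-1$, and use (A.1):

$$\begin{aligned}\|W_{k+1}-Y_k\|_F&\le\delta\|E_k-E_{k-1}\|_F+\delta\|S_k-S_{k-1}\|_F+74\rho_{k-1}^2\\&\le(2\delta+\mu+74\rho)\rho_{k-1}\le(1+\delta+21\rho)\rho_{k-1}.\end{aligned}$$

For $k=0$, (A.5) and $S_0=0$ give the bound $(1+\delta+21\rho)\rho$. In both cases the distance is at most $3\rho$. Lemma A.1(d), with $1-a-v\ge1-4\rho$, now gives

$$\tau_{k+1}\le\tfrac12(1+\delta+53\rho)^2\rho_{k-1}^2,$$

where $\rho_{-1}=\rho/\theta$. Thus $\delta\Lambda\tau_{k+1}^q\le\beta\theta^{2q(k-1)}\le\mu\rho_{k+1}$, which closes the induction. Both $E_k$ and $S_k$ decay geometrically. ∎

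**Proof of Theorem 1.** Let $\rho$ be the right side of (6), and put $L=\frac12(1+\delta)^2c\delta\sqrt r\,\rho$. Then $L+200\rho=1-\delta$, so $L\le1$ and $\rho\le1/200$. With Lemma A.2(a),

$$\beta/\rho\le L(1+4\rho)(1+53\rho)^2\le L+127\rho<1-\delta-53\rho.$$

Lemma A.3 proves (6). For (7), note that $S$ vanishes on the ball of radius $\rho<1/(1+a)$. Lemma A.3 then applies with $\Lambda=0$. ∎

**Proof of Theorem 2.**

*Lower bounds.* By (8),

$$\delta\Gamma(\rho^2/2)^q=(\rho/\rho_*)^{2q-1}\rho,\qquad\rho_*\asymp(\delta\sqrt r)^{-1/(2q-1)}.$$

Use Lemma A.2(b). If $\delta$ and $\rho_*$ are small, (A.3) holds with $\rho=(1-\varepsilon)\rho_*$. If $\delta\le1/2$, it holds with $\rho$ a small constant times $\min\{1,\rho_*\}$. This gives the lower bounds in (i) and (ii). The lower bound in (iii) follows from (6).

*The operator.* Write $\rho=\rho_*$, $\gamma_i=\gamma(\sigma_i)$ and $\Gamma'=(\sum_{i<r}\gamma_i^2)^{1/2}$. In the limits of (i) and (iii), we have $\delta,\rho\to0$ and $\Gamma'/\Gamma\to1$. Define

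$$H=\frac1{\Gamma'}\sum_{i<r}\gamma_ie_ie_i^T,\qquad F=\frac{e_re_{r+1}^T+e_{r+1}e_r^T}{\sqrt2},$$

$$\mathcal DZ=-\delta\big(\langle H,Z\rangle F+\langle F,Z\rangle H\big).$$

Since $H$ and $F$ are orthonormal, $\mathcal D$ is self-adjoint with norm $\delta$.

*Reduction to three variables.* Consider matrices

$$X=\operatorname{diag}(a_1,\dots,a_{r-1})\oplus a_ru_\varphi u_\varphi^T\oplus0,\qquad u_\varphi=(\cos\varphi,\sin\varphi)^T,$$

with all $a_i>0$. Put

$$x=-\delta\langle H,X-\bar X\rangle/\rho,\qquad y=\sqrt2\,\varphi/\rho,\qquad z=\langle F,X\rangle/\rho,$$

and let $(x,y,z)$ range over a fixed bounded set.

We have $\mathcal D(X-\bar X)=\rho xF-\delta\rho zH$. The next matrix $W$ is therefore block diagonal, and its first $r-1$ diagonal entries are $\sigma_i-\delta\rho z\gamma_i/\Gamma'$. In the basis $u_\varphi,u_{\varphi+\pi/2}$, its $2\times2$ block is $\begin{pmatrix}A&B\\B&0\end{pmatrix}$, where

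$$A=\cos^2\varphi+\frac{\rho x}{\sqrt2}\sin2\varphi=1+O(\rho^2),$$

$$B=\frac{\rho x}{\sqrt2}\cos2\varphi-\frac12\sin2\varphi=\frac{\rho(x-y)}{\sqrt2}+O(\rho^3).$$

The eigenvalues of this block are $A+\tau$ and $-\tau$, where $\tau(A+\tau)=B^2$. Hence

$$\sigma_{r+1}(W)=\tau=\tfrac12\rho^2\big((x-y)^2+O(\rho^2)\big).$$

The next iterate has the same form as $X$, with $a_r^+=1+O(\rho^2)$ and $\varphi^+=\varphi+\frac12\arctan(2B/A)$. It is a continuous function of $(x,y,z)$ alone, and

$$x^+=\delta^2z+(1+O(\rho))\frac{\delta\Gamma'\tau^q}{\rho},\qquad y^+=x+O(\rho^2),\qquad z^+=x+O(\rho^2).$$

With $m=2q$, this map converges uniformly on bounded sets to

$$f(x,y,z)=(|x-y|^m,x,x).$$

For $c$-soft thresholding $g\equiv c$, so these estimates are also uniform in $c$ and $\sigma_1$.

*A nonconvergent orbit.* We use a standard covering argument. For small fixed $\varepsilon$, let

$$\mathcal K=\{|x|\le\varepsilon^{3/2},\ |y-1|\le\varepsilon,\ |z|\le2\}.$$

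On $\mathcal K$, the first coordinates of the next three iterates of $f$ are

$$x_1=(y-x)^m,\qquad x_2=(x_1-x)^m,\qquad x_3=|x_2-x_1|^m.$$

Thus $f^3=(x_3,x_2,x_2)$, with $x_3=O(\varepsilon^2)$ and $x_2-1=m^2(y-1)+O(\varepsilon^{3/2})$.

Recall that $m^2\ge4$. Sufficiently far along the limit, the third iterate $\Psi$ of the true map therefore has two properties on $\mathcal K$. It preserves the constraints on $x$ and $z$. It also sends the face $y=1+\varepsilon$ into $\{y>1+\varepsilon\}$ and the face $y=1-\varepsilon$ into $\{y<1-\varepsilon\}$. Consequently, every path in $\mathcal K$ joining these faces has a subpath whose image under $\Psi$ is another such path.

Start with the path given by $a_i=\sigma_i$ for all $i$ and $|y-1|\le\varepsilon$, on which $x=0$. Repetition gives nested compact parameter intervals. A common point yields $X_0$ such that every $X_{3j}$ has coordinates in $\mathcal K$. This orbit does not converge to $\bar X$, and

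$$\|X_0-\bar X\|_F=\sqrt2\sin\varphi\le(1+\varepsilon)\rho_*.$$

This proves (i) and (iii).

*Upper bound in (ii).* Let $K\ge1$ be the constant of (i) for $\varepsilon=1/2$. If $\delta\sqrt r\ge K^2$, apply (i) to $R_h(\bar X,\delta/K)\ge R_h(\bar X,\delta)$.

Otherwise it suffices to show $R_h\le1$. For $0<t\le\delta$, take

$$\mathcal DZ=-t\big(Z_{rr}\,e_{r+1}e_{r+1}^T+Z_{r+1,r+1}\,e_re_r^T\big).$$

Then $\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1},0,t)\oplus0$ is a fixed point of (5) at distance $\sqrt{1+t^2}$ from $\bar X$. Let $t\to0$. ∎

**Proof of Theorem 3.** Constants below may depend on $h,J,\delta,\alpha$, but not on $r,n_1,n_2$. Again $m=2q$. The *Lipschitz norm* of a map means its supremum norm plus its Lipschitz constant.

*Step 1: a stable scalar recurrence.* As in deadbeat control, we arrange for linearized perturbations to vanish in finite time. Let $s_k$ have period four, with $(s_1,s_2,s_3,s_4)=(1,2,3,4)$. Put

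$$\mathbf v_k=(s_{k-i}-s_{k-i-1})_{i=0}^3.$$

The vectors $\mathbf v_0,\dots,\mathbf v_3$ are

$$(1,1,1,-3),\quad(-3,1,1,1),\quad(1,-3,1,1),\quad(1,1,-3,1),$$

and any three of them are independent. For $v=(v_0,\dots,v_3)$, define

$$\ell_0=v_0,\qquad\ell_1=v_1,\qquad\ell_2=\frac{mv_2-v_0}{m-1},\qquad\ell_3=\frac{mv_3-v_1}{m-1}.$$

Then $\ell_j(\mathbf v_j)=1$.

In $\mathbb R^4/\mathbb R\mathbf v_j$, the other three vectors are pairwise nonparallel. A quadratic form on this quotient can take arbitrary values at them: for each one, multiply two linear forms that are nonzero there and vanish at the other two respectively. Let $N_j$ be such a form with $N_j(\mathbf v_k)=\ell_j(\mathbf v_k)^2$ for $k\ne j$. Its value and gradient vanish at $\mathbf v_j$. Put

$$Q_j=s_{j+1}^{1/q}(\ell_j^2-N_j),\qquad\Phi(v)=\Big(\sum_{j=0}^3|Q_j(v)|^2\Big)^{q/2}.$$

Since $Q_k(\mathbf v_j)=0$ for $k\neq j$, for real $v$ near $\mathbf v_j$ we have $\Phi(v)=s_{j+1}\ell_j(v)^m+O(|v-\mathbf v_j|^2)$. Hence $(s_k)$ solves

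$$s_{k+1}=\Phi(s_k-s_{k-1},\dots,s_{k-3}-s_{k-4}). \tag{A.7}$$

Linearize (A.7) along this solution, and let $a=\dot s_0-\dot s_{-1}$. Then $\dot s_1=ma$ and $\dot s_2=2ma$. Both $\dot s_3$ and $\dot s_4$ are multiples of $ma-(\dot s_2-\dot s_1)=0$. The next period starts with $a=0$. Therefore

$$\dot s_k=0\quad\text{for all }k\ge3. \tag{A.8}$$

*Step 2: realization by a self-adjoint operator.* Write $z\in T_{\bar X}$ in blocks $z_{11},z_{12},z_{21}$, and put

$$\psi(z)=\|z_{21}\Sigma^{-1}z_{12}\|_2.$$

Identify $Q_j$ with its symmetric matrix. Define a linear map $v\mapsto F(v)=\sum_iv_iF_i\in T_{\bar X}$ as follows. The first column of $F(v)_{12}$ begins with $v$. The leading $4\times4$ corner of $F(v)_{21}$ has rows $v^TQ_j\operatorname{diag}(\sigma_1,\dots,\sigma_4)$. All other entries are zero. Then $F(v)_{21}\Sigma^{-1}F(v)_{12}$ is supported on one column, with entries $Q_j(v)$, so $\psi(F(v))^q=\Phi(v)$.

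Let $\hat G=G/\Gamma$. If the angle condition of (ii) holds, let $G'$ be the component of $\hat G$ orthogonal to $\bar X$, and put $M_0=G'/\|G'\|_F^2$. Otherwise put $M_0=\hat G$. In both cases $M_0$ is real and diagonal, $\langle M_0,\hat G\rangle=1$ and $1\le\|M_0\|_F\le1/\alpha$.

Let $M_i=e_1e_{i+1}^T$ for $i=1,2,3$. For small $\epsilon>0$, define

$$\mathcal Nz=\epsilon\sum_{i=0}^2\langle M_i,z\rangle M_{i+1}+\sum_{i=0}^3\epsilon^{4-i}\langle M_i,z\rangle F_i,\qquad\mathcal D_0=\mathcal N+\mathcal N^*.$$

Then $\mathcal D_0=\bar P\mathcal D_0\bar P$ and $\|\mathcal D_0\|=O(\epsilon)$. On $T_{\bar X}$, consider the model map

$$f(z)=\mathcal D_0z-\epsilon^{-8q}\psi(\mathcal D_0z-z)^q\,\hat G. \tag{A.9}$$

Introduce coordinates $(x,y,w)$. Here $x_i=-\epsilon^{-i}\langle M_i,z\rangle$, the variable $y$ is $-\epsilon^{-4}$ times the pair of blocks $(z_{12},z_{21})$, and $w$ is the part of $z_{11}$ orthogonal to all the $M_i$. With $p=\psi(F(x)-y)^q$, the map (A.9) becomes

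$$y^+=F(x),\quad x_0^+=p+L_0,\quad x_i^+=x_{i-1}+L_i\ \ (i=1,2,3),\quad w^+=-p\,\hat G_\perp.$$

Here $\hat G_\perp$ is the part of $\hat G$ orthogonal to $M_0$, and, with $x_4=0$,

$$L_i=\|M_i\|_F^2\big(\epsilon^2x_{i+1}+\epsilon^{8-2i}\langle F_i,y\rangle\big).$$

These linear forms have norm $O(\epsilon^2)$. Let $f_0$ be the map obtained by dropping them. It does not depend on $\epsilon$, and it has the four-cycle $\pi_k$ given by

$$x=(s_k,\dots,s_{k-3}),\qquad y=F(s_{k-1},\dots,s_{k-4}),\qquad w=-s_k\hat G_\perp.$$

After five steps, every orbit of $f_0$ has this form for some real solution of (A.7). Applying (A.8) from time 8 shows that the derivative of $f_0^{16}$ at $\pi_0$ is zero.

*Step 3: persistence.* At each $\pi_k$, the matrix inside $\psi$ has rank one and norm in $[1,4]$. Its largest singular value is thus simple, with a uniform gap. So $f_0$ has uniformly bounded first and second derivatives on balls of a fixed radius about the $\pi_k$.

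Choose a smaller closed ball $\mathcal U$ about $\pi_0$, also of fixed radius. We require that its first 16 images stay in the concentric balls of half the radius, and that $f_0^{16}$ be $\frac14$-Lipschitz on it.

Suppose $\tilde f-f_0$ has Lipschitz norm at most $\eta$ on the larger balls. By induction on $j\le16$, the map $\tilde f^j-f_0^j$ has Lipschitz norm $O(\eta)$ on $\mathcal U$. For a small fixed $\eta$, the map $\tilde f^{16}$ is therefore a contraction of $\mathcal U$ into itself. Its fixed point $\pi$ lies within $O(\eta)$ of $\pi_0$.

The point $\tilde f^4(\pi)$ also lies in $\mathcal U$ and is fixed by $\tilde f^{16}$, so it equals $\pi$. Thus $\tilde f$ has a four-cycle within $O(\eta)$ of $(\pi_k)$ that attracts all of $\mathcal U$.

Now fix $\epsilon$ so that $\|\mathcal D_0\|\le\delta/2$ and $f-f_0$ has Lipschitz norm at most $\eta/2$. From here on, the coordinates $z$ and $(x,y,w)$ have uniformly equivalent norms.

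*Step 4: comparison with FBRT.* For small $\zeta\in T_{\bar X}$, let $X(\zeta)$ be the unique rank-$r$ matrix with $\bar P(X-\bar X)=\zeta$. Its lower right block is $\zeta_{21}(\Sigma+\zeta_{11})^{-1}\zeta_{12}$. For $\|\mathcal D\|\le1$, let $W(\zeta)$ be given by (5), and let $Y(\zeta)=[W(\zeta)]_r$.

On a ball of fixed radius, the derivatives of $X,W,Y$ of orders one to three are bounded independently of the dimensions. Indeed, the singular projectors are contour integrals of resolvents across a uniform spectral gap. Each derivative is then a sum or integral of products of factors bounded in spectral norm, at least one of which is bounded in Frobenius norm.

Put $\omega=\mathcal T\zeta$. By Lemma A.1, both $W$ and $Y$ equal $\bar X+\omega+O(\|\zeta\|_F^2)$. The conditions $W\in T_X$ and $\operatorname{rank}Y=r$ read

$$W_{22}=X_{21}X_{11}^{-1}W_{12}+W_{21}X_{11}^{-1}X_{12}-X_{21}X_{11}^{-1}W_{11}X_{11}^{-1}X_{12},\qquad Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}.$$

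Also $\bar P(W-Y)=(\bar P-P_Y)(W-Y)=O(\|\zeta\|_F^3)$. Hence

$$W-Y=-\begin{pmatrix}0&0\\0&(\omega-\zeta)_{21}\Sigma^{-1}(\omega-\zeta)_{12}\end{pmatrix}+O(\|\zeta\|_F^3).$$

Define $\lambda$ by $\Gamma\lambda^{2q-1}=\epsilon^{-8q}$, so that $\lambda\asymp r^{-1/(4q-2)}$. Set $\zeta=\lambda z$ and $\chi=\lambda+\|\mathcal D-\mathcal D_0\|$, and suppose $\chi$ is small. Recall that $\tau=\|W-Y\|_2$. Taylor's theorem and the singular value gap of Step 3 give, in Lipschitz norm on the balls of that step,

$$\lambda^{-1}\bar P(Y-\bar X)=\mathcal D_0z+O(\chi),\qquad\lambda^{-2}\tau=\psi(\mathcal D_0z-z)+O(\chi).$$

Furthermore,

$$\lambda^{-1}S(W)=\epsilon^{-8q}(\lambda^{-2}\tau)^q\,\mathcal G(\tau^q,W)/\Gamma.$$

By (A.2), the last factor $\mathcal G(\tau^q,W)/\Gamma$ equals $\hat G+O(\lambda)$ in Lipschitz norm.

The FBRT map $z\mapsto\lambda^{-1}\bar P(Y-S(W)-\bar X)$ therefore differs from (A.9) by $O(\chi)$ in Lipschitz norm. Step 3 applies whenever $r$ is large and $\|\mathcal D-\mathcal D_0\|$ is below a fixed constant smaller than $\delta/2$. This is a nonempty open condition on $\mathcal A$. The cycle has $\|z\|_F\asymp1$, so its distance from $\bar X$ has order $\lambda$. This proves (i).

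*Step 5: the initialization.* Under the angle condition, $\bar X$ is orthogonal to all the $M_i$ and $F_i$, so $\mathcal D_0\bar X=0$. Let $z_0$ have coordinates $\pi_0$, and put $X^\circ=X(\lambda z_0)$, which is a real matrix.

A suitable multiple $\mathcal D_1$ of a real reflection is self-adjoint and satisfies

$$\mathcal D_1\bar X=\bar X-X^\circ,\qquad\|\mathcal D_1\|=\|\bar X-X^\circ\|_F/\|\bar X\|_F=O(\lambda).$$

For large $r$, Step 4 covers $\mathcal D=\mathcal D_0+\mathcal D_1$. For this operator, $\mathcal A^*(b)=\bar X-\mathcal D\bar X=X^\circ$ has rank $r$. The spectral initialization is thus $X^\circ$ for both $h$ and hard thresholding.

The point $X^\circ$ corresponds to the center of $\mathcal U$, so FBRT with $h$ converges to the cycle. Since $\|X^\circ-\bar X\|_F=O(\lambda)$, for large $r$ it also lies strictly inside the radius (6) with $c=0$. Hard thresholding therefore converges to $\bar X$. Both initializations depend continuously on $\mathcal A$ near this operator, so both conclusions hold on an open set. This proves (ii). ∎
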